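# The Trade-off Between Samples and Precision in Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn an optimal commitment in a *Stackelberg game* (SG) assume that the follower's payoffs have a known bit-complexity and that the leader can play strategies as precise as those payoffs demand. We drop both assumptions. The payoffs are arbitrary reals, and the leader must match the best $B$-bit commitment while playing only strategies with $B+b$ bits. For every fixed number $m$ of leader's actions, and $n$ follower's actions, we show that the sample complexity is
$$\Theta\Big(n^{\lfloor m/2\rfloor}\big(1+\tfrac{B}{b+1}\big)^{m-2}+nB\Big).$$
The upper bound is attained by a deterministic algorithm. The lower bound applies to randomized algorithms, for every $b\ge0$, whenever $n>m$ and $B$ exceeds a constant multiple of $\log n$. We also show that bounded precision can force a number of samples exponential in $m$ with only three follower's actions.

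## 1 Introduction

In an SG, a *leader* commits to a mixed strategy and a *follower* best responds (Conitzer and Sandholm, 2006). A leader who does not know the follower's payoffs can try commitments and observe the responses. Each trial is called a *sample*.

Letchford et al. (2009) and Peng et al. (2019) gave the first bounds on the number of samples needed to find an optimal commitment. Bacchiocchi et al. (2024) removed their non-degeneracy assumptions and pointed out that the *precision* of the leader's strategies affects the count. If the follower's payoffs are fractions of $L$ bits, their algorithm succeeds with probability $1-\zeta$ after
$$\widetilde O\Big(n^2\Big(m^7L\log(1/\zeta)+\tbinom{m+n}{m}\Big)\Big)$$
samples.

In that result, the follower's payoffs dictate the precision. Yet precision is a resource of the leader: a device that flips $B$ fair coins can only produce probabilities that are multiples of $2^{-B}$. The follower's preferences, meanwhile, need not have a short description. This raises two questions. How many samples does it take to find the best commitment that the leader can implement? And how many are saved by experimenting with $b$ spare bits?

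In this paper, we answer both questions up to constant factors, for every fixed $m$. The bound in the abstract depends on neither $L$ nor a failure probability. With no spare bits and $m\ge3$, it equals $\Theta(n^{\lfloor m/2\rfloor}B^{m-2})$. For constant $n>m\ge4$, the binary-search cost of $O(B)$ samples is attainable if and only if $b=\Omega(B^{1-1/(m-2)})$. Fixing $m$ is essential for a polynomial bound, as we prove an exponential lower bound for $n=3$.

The main technique is a way of checking a prediction of the follower's behavior with a *constant* number of samples. Each check either refutes the prediction or makes progress that survives all later changes of prediction. The cost of learning and the cost of verifying therefore add up, whereas the generic bounds of exact learning multiply them.

## 2 Preliminaries

An SG has $m\ge2$ leader's actions, follower's actions $a_1,\dots,a_n$, and utility functions $u_\ell,u_f$ with *real* values in $[0,1]$. Let $\Delta_m$ be the simplex of leader's mixed strategies. The *best-response region* of $a_j$ is the polytope of strategies at which $a_j$ maximizes the follower's expected utility.

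Given $p\in\Delta_m$, the follower plays a best response $a_f^\star(p)$. Ties are broken in favor of the leader, and remaining ties by the smallest index. We write $u_\ell(p)$ for the leader's resulting expected utility. The leader knows $u_\ell$ but not $u_f$, and a sample at $p$ reveals $a_f^\star(p)$.

**On the representation of strategies.** We measure precision in fixed point. The *$B$-bit strategies* and their optimal value are
$$\Delta_m^B:=\Delta_m\cap2^{-B}\mathbb Z^m,\qquad \mathrm{OPT}_B:=\max_{p\in\Delta_m^B}u_\ell(p).$$
This benchmark is close to the unrestricted optimum unless the relevant region is very thin. Suppose that the region of the action induced by an optimal commitment $p^\star$ contains an $(m-1)$-dimensional $\ell_\infty$-ball of radius $\rho\ge2^{-B}$. Shrinking this ball toward $p^\star$ to radius $2^{-B}$ shows that $\mathrm{OPT}_B\ge u_\ell(p^\star)-2^{-B}/\rho$.

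**Learning with finite precision.** Let $B\ge1$ and $b\ge0$ be integers. A *$(B,b)$-learner* samples only strategies in $\Delta_m^{B+b}$. In every SG, with probability at least $2/3$, it outputs some $p\in\Delta_m^{B+b}$ with $u_\ell(p)\ge\mathrm{OPT}_B$. We count its samples in the worst case, and we set
$$R:=1+\frac{B}{b+1}.$$
Except in Section 3 and Appendix B.1, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$, and on nothing else.

## 3 State of the art of learning with finite precision

### 3.1 The algorithm by Bacchiocchi et al. (2024) and its assumptions

That algorithm maintains an outer approximation of a best-response region and samples next to its vertices. An unexpected response triggers binary searches, which recover a missing facet exactly. This requires that:

- (a) the follower's payoffs be rational, with a known bound $L$ on their bit-complexity;
- (b) the leader be able to play strategies whose bit-complexity grows with $L$ (the analysis allows order $m^6L$).

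Without these assumptions, facets cannot be recovered exactly. Moreover, a vertex may be surrounded by many playable strategies, none of which can stand in for the others.

### 3.2 Bounded precision may force exponentially many samples

Under (a) and (b), polynomially many samples suffice when $n$ is fixed. No algorithm retains this guarantee without (b), even if an optimal commitment has very few bits.

**Theorem 3.1.** *Let $k=2^B$ divide $m$, let $n=3$, and let $b\ge0$. Every $(B,b)$-learner needs at least $\frac23(m/k)^k-1$ samples. This holds on games whose payoffs have $L=O(k(B+b))$ bits and in which some $B$-bit strategy is optimal over all of $\Delta_m$.*

For $m=2k$, the bound is $\Omega(2^{m/2})$ however large $b$ is. With more precise strategies, the algorithm by Bacchiocchi et al. (2024) solves the same games with $\mathrm{poly}(m,b)$ samples. From now on, we fix $m$.

## 4 Learning an optimal finite-precision commitment

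Our algorithm determines the response to *every* $B$-bit strategy. It proceeds in rounds. Each round predicts all responses by a plurality vote and tests the prediction on $O(1)$ strategies.

A failed test halves the set of possible followers. A successful test adds an *anchor*, which is a point around which the shape of the true region is known up to a constant factor. Anchors are placed near extreme points and far from each other, so the true regions have room for few of them. A region may be too thin to contain a full-dimensional set of playable strategies. Each anchor therefore comes with an affine subspace, and a second test certifies that this subspace is not too small.

Section 4.1 gives the main procedure, and Sections 4.2–4.4 give its subroutines. Proofs are in Appendix B.

### 4.1 `Learn-Responses`

**Scaling and parameters.** We may assume $b\le B$, since further spare bits can be left unused. Let $N=2^{B+b}$, $\Sigma=N\Delta_m$ and $X=\Sigma\cap\mathbb Z^m$. For $x\in X$, let $f(x)\in[n]$ be the index of $a_f^\star(x/N)$. Set
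$$\kappa=(4m+8)(m+1),\qquad \lambda=6m^2\,2^{\lceil b/\kappa\rceil},\qquad q=\lambda^\kappa,$$
$$\Lambda=\lambda^{m+1},\qquad \mu=\lambda^{2m+3},\qquad K_i=\lambda^{(4m+8)i}\quad(1\le i\le m+1).$$
Then $K_{m+1}=q$, and $q/2^b$ is an integer of size $O(1)$. The scaled $B$-bit strategies thus split into $O(1)$ classes of the form $Z=X\cap(z^0+q\mathbb Z^m)$. We learn $f$ on each class separately.

**Lemma 4.1.** *The map $f$ belongs to a family $\mathcal F$ that depends only on $m,n,N$ and satisfies $\log|\mathcal F|=O(n\log(nN))$. Moreover, there are polytopes $P_1,\dots,P_n\subseteq\Sigma$ with $P_j\cap X=f^{-1}(j)$ that are unions of $O(n^{\lfloor m/2\rfloor})$ simplices of dimension $m-1$ in total.*

**Local geometry.** Let $C\subseteq\Sigma$ be a polytope. Write $y\le_C y'$ if $y'-y$ lies in the cone generated by $C$. Two points $x,y\in C$ are *$\alpha$-close in $C$* if $x\le_C\alpha y$ and $y\le_C\alpha x$. The centered *Macbeath region* of $x\in C$ is
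$$M_C(x):=\{v: x+v\in C,\ x-v\in C\}.$$
For $x,y\in C$ and $\alpha\ge1$, Lemma C.1 gives
$$y\le_C\alpha x\ \Longrightarrow\ M_C(y)\subseteq\alpha M_C(x)\ \text{ and }\ x-y\in\alpha M_C(x),\tag{1}$$
$$x-y\in\alpha M_C(x)\ \Longrightarrow\ y\le_C(\alpha+1)x.\tag{2}$$

A *flat* $F$ is the affine hull of a nonempty subset of $X$, and $\vec F=F-F$ is its direction space. We call $F$ *$K$-wide at $x\in F$ in $C$* if $\vec F$ is spanned by integer vectors $v$ with $Kv\in M_C(x)$. A flat consisting of one point is $K$-wide for every $K$.

**Rounds.** Let $\mathcal L_j\subseteq P_j$ be the convex hull of the sampled points whose response was $j$. A round uses a prediction $h:X\to[n]$ that agrees with all earlier samples. We write $H_j=\operatorname{conv}h^{-1}(j)$. The round *passes* if all its samples agree with $h$, and it *fails* otherwise.

Each round works on one index $j$. We abbreviate $H=H_j$ and $P=P_j$, and we write $\mathcal L$ and $\mathcal L^+$ for $\mathcal L_j$ before and after the round. If the round passes, then
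$$\mathcal L\subseteq\mathcal L^+\subseteq H\cap P.$$
To *confirm* a real point $y\in H$ is to sample at most $m$ points of $h^{-1}(j)$ whose convex hull contains $y$. Such points exist by Carathéodory's theorem. If the round passes, every confirmed point lies in $\mathcal L^+$.

A flat is *$H$-spanned* if it is the affine hull of a subset of $Z\cap H$. Fix $z\in Z\cap H$, and consider the $H$-spanned flats through $z$ that are $K$-wide at $z$ in $H$. They are closed under *joins*, that is, affine hulls of unions. Hence there is a largest one, which we denote by $F_K$.

> **Algorithm 1: `Learn-Responses`$(Z)$.** Repeat the following round.
>
> 1. Let $h(x)$ be a most common value at $x$ among the members of $\mathcal F$ that agree with all samples.
> 2. If $Z\cap H_j\subseteq\mathcal L_j$ for every $j$, return $h$ restricted to $Z$. Otherwise, choose $j$ and a vertex $z$ of $\operatorname{conv}(Z\cap H_j)$ with $z\notin\mathcal L_j$.
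> 3. Choose $i\in[m]$ with $F_{K_i}=F_{K_{i+1}}$, and call this flat $F$.
> 4. Set $x\leftarrow$ `Find-Anchor`$(z,F)$.
> 5. Confirm:
>    - $z$ and an affine basis of $F$ contained in $Z\cap H$;
>    - the points $z\pm K_{i+1}v$, for $v$ in a basis of $\vec F$ witnessing that $F$ is $K_{i+1}$-wide;
>    - the points $(\mu x-z)/(\mu-1)$ and $(\mu z-x)/(\mu-1)$.
> 6. Run `Test-Shape`$(x,F)$ and `Test-Flat`$(z,K_i)$.

Step 3 is possible because $F_{K_1}\supseteq\dots\supseteq F_{K_{m+1}}$ have dimensions in $\{0,\dots,m-1\}$.

The next lemma is the core of the analysis. It uses neither the voting rule nor the fact that $f$ comes from a game.

**Lemma 4.2.** *Let $P_1,\dots,P_n\subseteq\Sigma$ be polytopes with $P_j\cap X=f^{-1}(j)$ that are unions of $T$ simplices of dimension $m-1$ in total. For any sequence of predictions, each agreeing with the earlier samples, at most $O(TR^{m-2})$ rounds pass.*

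**Theorem 4.3.** *For every $m\ge2$, there is a deterministic $(B,b)$-learner that always outputs an optimal $B$-bit commitment and uses $O(n^{\lfloor m/2\rfloor}R^{m-2}+nB)$ samples.*

The plurality vote is computationally expensive. Appendix D gives a polynomial-time variant, in which the term $nB$ becomes $n^3B$.

### 4.2 `Test-Shape`

This procedure takes a real point $x\in H$ and a flat $F$ that is $6m^2$-wide at $x$ in $H$. Let $r=\dim F$ and $M=M_H(x)\cap\vec F$. Let $\|\cdot\|$ be the norm on $\vec F$ with unit ball $M$.

> **Algorithm 2: `Test-Shape`$(x,F)$.**
>
> 1. Confirm $x$. If $r=0$, stop.
> 2. Choose $e_1,\dots,e_r\in M$ maximizing $|\det(e_1,\dots,e_r)|$, and confirm the points $x\pm e_k$.
> 3. For each $c\in\big(\frac1{6m^2}\mathbb Z\cap[-3,3]\big)^r$, take an integer point of $F$ within distance $\frac1{12m}$ of $x+\sum_kc_ke_k$. Sample it if it lies in $X$.

The integer points in Step 3 exist by rounding, since $\vec F$ has a basis of integer vectors of norm at most $1/(6m^2)$.

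**Lemma 4.4.** *`Test-Shape` uses $O(1)$ samples. If the round passes, then $x\in\mathcal L^+$ and*
$$M_P(x)\cap\vec F\ \subseteq\ 4\big(M_H(x)\cap\vec F\big)\ \subseteq\ 4m\,M_{\mathcal L^+}(x).$$

### 4.3 `Test-Flat`

The true region could contain a long, thin piece through $z$ in any of very many directions, and these cannot be tested one by one. The next procedure moves from $z$ into the predicted region until `Test-Shape` just becomes applicable. That test confines the long directions to a proper subspace, and the procedure continues inside it.

> **Algorithm 3: `Test-Flat`$(z,K)$.** Set $G\leftarrow\operatorname{aff}(Z\cap H)$. While $G$ is not $K$-wide at $z$ in $H$:
>
> 1. Let $c$ be the average of an affine basis of $G$ contained in $Z\cap H$. Confirm $z$ and $c$.
> 2. Let $y_k=z+2^{-k}(c-z)$. Choose $k\ge1$ such that, in $H$, the flat $G$ is $K$-wide at $y_k$ but not at $y_{k+1}$.
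> 3. Run `Test-Shape`$(y_k,G)$.
> 4. Let $W$ be the span of the integer vectors $v\in\vec G$ with $2Kv\in M_H(y_k)$. Set $G\leftarrow\operatorname{aff}(Z\cap H\cap(z+W))$.

**Lemma 4.5.** *Let $z\in Z\cap H$ and $6m^2\le K\le q/(2m)$. Then `Test-Flat` is well defined and uses $O(1)$ samples. If the round passes, every $H$-spanned flat through $z$ that is $16K$-wide at $z$ in $P$ is contained in $F_K$.*

### 4.4 `Find-Anchor`

This procedure uses no samples. It returns the point $x$ of the following lemma, whose proof is constructive. Since $\Lambda=2^{\Theta(b+1)}$, more spare bits give anchors that are farther apart.

**Lemma 4.6.** *Let $z\in(X\cap H)\setminus\mathcal L$, and let $F$ be $m\mu$-wide at $z$ in $H$. There is a point $x\in X\cap H\cap F$ that is $\mu$-close to $z$ in $H$ and is not $\Lambda$-close in $H$ to any point of $\mathcal L\cap F$.*

Algorithm 1 meets the requirements of all three subroutines. Indeed, $K_{i+1}\ge m\mu$ and $6m^2\le K_i\le q/(2m)$. By (1), $F$ is $(K_{i+1}/\mu)$-wide at $x$ in $H$, and $K_{i+1}/\mu\ge6m^2$.

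## 5 A matching lower bound

**Theorem 5.1.** *For every $m\ge2$ there is a constant $C_m$ with the following property. If $n>m$, $B\ge C_m\log n$ and $b\ge0$, then every $(B,b)$-learner needs $\Omega(n^{\lfloor m/2\rfloor}R^{m-2}+nB)$ samples. This holds even if the learner only has to obtain a positive fraction of $\mathrm{OPT}_B$.*

The proof hides the leader's only profitable response in a small cap at a vertex of a best-response region. There can be $\Omega(n^{\lfloor m/2\rfloor})$ vertices, and each supports $\Omega(R^{m-2})$ caps of equal volume and very different shapes. After a random affine map, a constant fraction of the caps contain a $B$-bit strategy and share no playable strategy with another cap.

# Appendix

Appendix A discusses related work, Appendix B contains the proofs, Appendix C proves three technical lemmas, and Appendix D treats running time.

## A Related Works

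**Learning in Stackelberg games.** The closest work is that of Bacchiocchi et al. (2024), discussed in Section 3. Bollini et al. (2026) study Bayesian games and also assume a known bit-complexity. Peng et al. (2019) prove an exponential lower bound when both action sets are large. Our lower bounds follow their idea of hiding one valuable response. Goldberg and Marmolejo-Cossío (2018) learn best-response regions up to distance $\varepsilon$, using convex hulls of sampled points as we do. Their guarantee leaves the responses near boundaries undetermined, so it does not give $\mathrm{OPT}_B$.

**Exact learning with queries.** Goldberg and Kwek (2000) treat query precision as a resource for learning rational polytopes. Hegedűs (1995) bounds the number of membership queries by a certificate size *times* $\log|\mathcal F|$, up to a logarithmic saving. This approach gives polylogarithmic bounds for a single halfspace on a grid; see Zamaraeva (2015) for an overview. Bressan et al. (2022) learn convex classes with the help of stronger queries, and Black et al. (2026) obtain tight bounds for partitions into boxes. Our voting rule is the Halving algorithm (Littlestone, 1988).

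**Lattice points in polytopes.** Grouping lattice points by the logarithms of their slacks, as in Lemma C.3, is the classical way to count the vertices of an integer hull (Hayes and Larman, 1983; Cook et al., 1992). Bárány et al. (1992) proved the resulting exponent tight, and Bárány and Matoušek (2005) studied integer hulls in random lattices. This is the origin of the exponent $m-2$ at $b=0$. Those works count vertices of a known body, whereas our learner must work from predictions that may be wrong. The regions $M_C(x)$ are due to Macbeath (1952). Closeness is a form of the Hilbert metric, whose link with these regions is used by Abdelkader and Mount (2018).

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

Let $N=2^{B+b}$ and $\eta=(4N)^{-k-1}$. Split the leader's actions into blocks $I_1,\dots,I_k$ of size $m/k$, and write $p(I)=\sum_{i\in I}p_i$. Define
$$w(p)=\sum_{i=1}^k(4N)^{-i}\big(p(I_i)-1/k\big).$$
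For $p\in\Delta_m^{B+b}$, the numbers $p(I_i)-1/k$ are multiples of $1/N$ whose absolute values sum to at most $2$. If the first nonzero one has index $i$, then
$$|w(p)|\ge(4N)^{-i}\Big(\frac1N-\frac2{4N}\Big)>\eta.$$

Let $J$ be a set containing one action from each block. In the game $J$, the follower's three actions have utilities
$$w(p),\qquad -w(p),\qquad \eta\big(p(J)-1+\tfrac1{2N}\big).$$
After the rescaling $u\mapsto(1+u)/2$, the payoffs are dyadic numbers in $[0,1]$ with $O(k(B+b))$ bits. The leader receives $1$ if the follower plays $a_3$, and $0$ otherwise.

On $\Delta_m^{B+b}$, the response is $a_3$ exactly when all blocks have mass $1/k$ and $p(J)=1$. This means that $p$ is the uniform distribution $p^J$ on $J$, which is a $B$-bit strategy of value $1$. Everywhere else, the response is the same as in the *base game*, where $a_3$ is strictly dominated.

Fix the random bits of a learner that takes at most $S$ samples. Run it on the base game, stopping it if it asks for more than $S$ samples. Its samples and output include at most $S+1$ of the points $p^J$. For every other $J$, it has the same run in the game $J$ and obtains $0$. Averaging over $J$ and the random bits gives $(S+1)/(m/k)^k\ge2/3$. ∎

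### B.2 Proofs omitted from `Learn-Responses`

**Proof of Lemma 4.1.** Add $\eta u_\ell(\cdot,a_j)-\eta^2j$ to the follower's payoffs for $a_j$. Since $X$ is finite, for small $\eta>0$ the index $f(x)$ becomes the unique best response at every $x\in X$.

Hence $f$ is determined by an open cell of an arrangement of at most $n^2|X|$ hyperplanes in the payoff space $\mathbb R^{mn}$. Let $\mathcal F$ consist of the maps given by these cells. Then $|\mathcal F|\le(n^2|X|+1)^{mn}$, and $|X|\le(N+1)^m$.

Perturb the payoffs slightly within their cell to generic ones. Let $\tilde u_j(p)$ be the resulting utilities, and consider
$$\{(p,t): p\in\Delta_m,\ \max_j\tilde u_j(p)\le t\le2\}.$$
This polytope has dimension $m$ and at most $m+n+1$ facets. It is simple: a vertex on more than $m$ facets would give a strategy with support size $s$ and $s+1$ best responses, so an $s\times s$ determinant of payoff differences would vanish.

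By the upper bound theorem (McMullen, 1970), the polytope has $O(n^{\lfloor m/2\rfloor})$ vertices. The barycentric subdivision of its boundary has $m!$ maximal simplices per vertex. If $f^{-1}(j)\ne\emptyset$, the region of $a_j$ under $\tilde u$ is the bijective projection of a facet, and we let $P_j$ be this region scaled by $N$. Otherwise, let $P_j=\emptyset$. ∎

**Proof of Lemma 4.2.** We mark the objects of round $t$ by a subscript $t$. Since $\log\lambda=\Theta(b+1)$, Lemma C.3 partitions the sets $P_j\cap X$ into $O(TR^{m-2})$ chains in total.

Fix $j$, a chain of $P=P_j$, and a value of the index $i$ in Step 3. Consider the passing rounds with these $j$ and $i$ whose anchor lies in this chain. We show that there are $O(1)$ of them. By Step 5, each such round $t$ has the following properties.

- **(A)** The point $z_t$ and an affine basis of $F_t$ lie in $Z\cap\mathcal L_t^+$.
- **(B)** The flat $F_t$ is $K_{i+1}$-wide at $z_t$ in $P$.
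- **(C)** The points $x_t$ and $z_t$ are $\mu$-close in $P$.

Let $D=2m\kappa+2$, and suppose that there are at least $(3^mD)^2$ such rounds.

*Step 1: three blocks with the same join.* By the Erdős–Szekeres theorem, some subsequence of $3^mD$ rounds has anchors that are weakly monotone in the order of the chain. Split it into three consecutive thirds. If the flats $F_t$ of some third have a smaller join than those of the whole sequence, keep only that third and repeat.

The dimension can drop at most $m-1$ times. We therefore obtain consecutive blocks $I_1,I_2,I_3$, each with at least $D$ rounds, whose flats have the same join $G$. By monotonicity, one block $I^-\in\{I_1,I_3\}$ satisfies $x_s\le_P\lambda x_t$ for all $s\in I^-$ and $t\in I_2$.

*Step 2: $F_t=G$ for every $t\in I_2$.* For $s\in I^-$, property (C) gives $z_s\le_P\lambda\mu^2z_t$. Note that
$$K_{i+1}/(\lambda\mu^2)=\lambda K_i\ge16K_i.$$
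By (1) and (B), $\vec F_s$ is spanned by integer vectors $v$ with $16K_iv\in M_P(z_t)$. The integer vector $v=(z_t-z_s)/q$ satisfies the same condition, by (1) and $q\ge K_{i+1}$.

As $s$ ranges over $I^-$, these vectors span $\vec G$, because $G$ is the join over $I^-$ and $z_t\in G$. So $G$ is $16K_i$-wide at $z_t$ in $P$.

The flat $G$ is also the join over $I_1$. Those rounds precede $t$, so $G$ is $H_t$-spanned by (A). Lemma 4.5 now gives $G\subseteq F_t$. The reverse inclusion holds because $G$ is the join over $I_2$.

Let $r=\dim G$. If $r=0$, all rounds in $I_2$ use the same point $z_t$. This contradicts (A) and $z_t\notin\mathcal L_t$. Hence $r\ge1$.

*Step 3: two anchors have regions of similar volume.* Normalize volume on $\vec G$ so that the lattice $\vec G\cap\mathbb Z^m$ has covolume $1$. For $t\in I_2$, put $A_t=M_P(x_t)\cap\vec G$.

By (B), (C) and (1), $G$ is $m$-wide at $x_t$ in $P$. So $A_t$ contains a parallelepiped spanned by $r$ independent integer vectors, and $\operatorname{vol}A_t\ge1$.

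Since $z_t$ is a vertex of $\operatorname{conv}(Z\cap H_t)$, the set $M_{H_t}(z_t)$ contains no nonzero vector of $q\mathbb Z^m$. By Minkowski's convex body theorem, its intersection with $\vec G$ has volume at most $(2q)^r$. Lemma 4.4 and (1) give
$$A_t\subseteq4M_{H_t}(x_t)\subseteq4\mu M_{H_t}(z_t).$$
Hence $1\le\operatorname{vol}A_t\le(8\mu q)^r\le\lambda^{2m\kappa}$. As $|I_2|\ge D$, there are $s<t$ in $I_2$ such that $\operatorname{vol}A_s$ and $\operatorname{vol}A_t$ differ by a factor of at most $\lambda$.

*Step 4: these anchors are close.* Name the two rounds $u,u'$ so that $x_u\le_P\lambda x_{u'}$. By (1), $A_u\subseteq\lambda A_{u'}$ and $x_s-x_t\in\lambda A_{u'}$. Moreover,
$$\operatorname{vol}(\lambda A_{u'})\le\lambda^{r+1}\operatorname{vol}A_u\le\lambda^m\operatorname{vol}A_u.$$
Lemma C.2 gives $\lambda A_{u'}\subseteq m\lambda^mA_u$. Thus $x_s-x_t$ lies in both $m\lambda^mA_s$ and $m\lambda^mA_t$.

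Since $\mathcal L_s^+\subseteq\mathcal L_t^+\subseteq H_t$, Lemma 4.4 gives $A_s\subseteq4mM_{H_t}(x_s)$ and $A_t\subseteq4mM_{H_t}(x_t)$. By (2), the two anchors are $(4m^2\lambda^m+1)$-close in $H_t$, and hence $\Lambda$-close. But $x_s\in\mathcal L_t\cap F_t$, which contradicts the choice of $x_t$ in Lemma 4.6. ∎

**Proof of Theorem 4.3.** If $n\ge|X|$, sample all of $X$. Otherwise $\log n=O(B)$, so $\log|\mathcal F|=O(nB)$.

A failing round finds a point at which $f$ differs from a most common value. This eliminates at least half of the surviving members of $\mathcal F$, and it never eliminates $f$. So $O(nB)$ rounds fail. By Lemmas 4.1 and 4.2, $O(n^{\lfloor m/2\rfloor}R^{m-2})$ rounds pass. Each round uses $O(1)$ samples.

At termination, every $z\in Z$ lies in $Z\cap H_{h(z)}\subseteq\mathcal L_{h(z)}\subseteq P_{h(z)}$, so $h(z)=f(z)$. After running Algorithm 1 on the $O(1)$ classes $Z$, the leader knows the response to every $B$-bit strategy and outputs the best one. ∎

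### B.3 Proof omitted from `Test-Shape`

**Proof of Lemma 4.4.** The sample count and the case $r=0$ are immediate. Let $r\ge1$, and suppose that the round passes.

By maximality of the determinant and Cramer's rule, every vector of $M$ has coordinates in $[-1,1]$ in the basis $e_1,\dots,e_r$. Hence
$$M/m\subseteq\operatorname{conv}\{\pm e_k\}\subseteq M_{\mathcal L^+}(x),$$
which is the second inclusion.

Let $\mathcal N$ be the set of integer points taken in Step 3. Every point of $x+3M$ is within distance $\frac1{6m}$ of $\mathcal N$. A point of $\mathcal N\cap P$ lies in $X$, was sampled, and had response $j$. Therefore $\mathcal N\cap P\subseteq H$.

If the first inclusion fails, some $v\in M_P(x)\cap\vec F$ has $\|v\|=4$. Let $y$ be either of the points $x\pm v/2$. As $P$ contains $x\pm v$ and $x+M/m$, it contains $y+M/(2m)$.

We claim that $y\in H$. Otherwise, there is a linear functional $\phi$ on $\vec F$ of dual norm $1$ with $\phi(y'-y)>0$ for all $y'\in H\cap F$. Take a unit vector $e$ with $\phi(e)=-1$, and a point $y'\in\mathcal N$ within distance $\frac1{6m}$ of $y+\frac{e}{3m}$. Then $y'\in y+M/(2m)\subseteq P$, so $y'\in H\cap F$. But $\phi(y'-y)\le-\frac1{6m}$, a contradiction.

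So both points $x\pm v/2$ lie in $H$. This gives $\|v\|\le2$, contradicting $\|v\|=4$. ∎

### B.4 Proof omitted from `Test-Flat`

**Proof of Lemma 4.5.** The current flat $G$ is always $H$-spanned and contains $z$. Consider one iteration, with affine basis $z_0,\dots,z_r$.

The points $c\pm(z_l-z_0)/(r+1)$ lie in $H$, and the vectors $(z_l-z_0)/q$ are integral. So $G$ is $(q/m)$-wide at $c$ in $H$. Since $c\le_H2y_1$, it is $K$-wide at $y_1$.

The flat $G$ cannot be $K$-wide at infinitely many $y_k$. Indeed, only finitely many integer vectors $v$ have $Kv\in H-H$, so one basis would witness this infinitely often. As $H$ is closed, $G$ would then be $K$-wide at $z$. Hence the index $k$ in Step 2 exists.

We have $y_k\le_H2y_{k+1}$. If $W=\vec G$, then (1) would make $G$ $K$-wide at $y_{k+1}$. So $W$ is a proper subspace of $\vec G$, and the dimension drops in every iteration. The procedure therefore stops after at most $m-1$ iterations, and its final flat is contained in $F_K$.

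Suppose that the round passes, and let $G'$ be a flat as in the statement. Initially $G'\subseteq G$. We show that each iteration preserves this inclusion.

Since $z,c\in P$, we have $2y_k-z=y_{k-1}\in P$, so $z\le_P2y_k$. Let $v\in\vec{G'}$ be an integer vector with $16Kv\in M_P(z)$. By (1), $8Kv\in M_P(y_k)$. By Lemma 4.4, $2Kv\in M_H(y_k)$, so $v\in W$. Such vectors span $\vec{G'}$, and thus $G'\subseteq z+W$. Being $H$-spanned, $G'$ is contained in $\operatorname{aff}(Z\cap H\cap(z+W))$. ∎

### B.5 Proof omitted from `Find-Anchor`

**Proof of Lemma 4.6.** If $r=\dim F$ is zero, take $x=z$. Otherwise, work in the $(r+1)$-dimensional linear span of $F$. The cone $\mathcal K$ generated by $H\cap F$ is pointed, and it contains $z$ in its interior because $F$ is wide at $z$.

We first normalize $\mathcal K$ around $z$, in the spirit of Benzécri (1960). The set
$$\Phi=\{\phi\text{ linear}:\ \phi\ge0\text{ on }\mathcal K,\ \phi(z)=1\}$$
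is an $r$-dimensional polytope. Let $\psi$ be its centroid. By Minkowski's centroid inequality, a nonnegative affine function on an $r$-dimensional convex body is at most $r+1$ times its value at the centroid. So $\phi(p)\le m\psi(p)$ for all $p\in\mathcal K$ and $\phi\in\Phi$. By duality,
$$p\le_H m\psi(p)z\qquad\text{for all }p\in\mathcal K.$$
In particular, $\psi$ is positive on $\mathcal K\setminus\{0\}$.

Since $z\notin\mathcal L$, there is a nonzero linear functional $g$ with $g(z)=0$ and $g\ge0$ on $\mathcal L\cap F$. Let $p$ minimize $g$ on $\mathcal K\cap\{\psi=1\}$. The minimum is negative because $z$ is interior, so we may rescale $g$ to get $g(p)=-1$. Then $g'=g+\psi$ is nonnegative on $\mathcal K$, and $g'\ge\psi$ on $\mathcal L\cap F$.

Put $\theta=(2\Lambda)^{-2}$, and write $p+\theta z=s\tilde x$ with $s>0$ and $\tilde x\in H\cap F$. Then
$$\theta z\le_H s\tilde x\le_H(m+1)z.$$
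Summing coordinates gives $\theta\le s\le m+1$. So $\tilde x$ is $((m+1)/\theta)$-close to $z$, and $(m+1)/\theta=4(m+1)\Lambda^2\le\mu/2$.

If $\tilde x$ were $2\Lambda$-close to some $y\in\mathcal L\cap F$, we would have
$$g'(\tilde x)\ge\frac{g'(y)}{2\Lambda}\ge\frac{\psi(y)}{2\Lambda}\ge\theta\,\psi(\tilde x).$$
This is false, because $g'(\tilde x)/\psi(\tilde x)=\theta/(1+\theta)$.

Finally, $F$ is $m$-wide at $\tilde x$ by (1). Rounding in a witnessing basis gives an integer point $x\in F$ with $x-\tilde x\in\frac12M_H(\tilde x)$. The points $x$, $2x-\tilde x$ and $2\tilde x-x$ all lie in $H$, so $x$ is $2$-close to $\tilde x$. Closeness factors multiply, so $x$ has both required properties. ∎

### B.6 Proof of Theorem 5.1

Consider a learner that takes at most $S$ samples. In all games below, the leader receives $1$ if the follower plays $a_n$, and $0$ otherwise. We describe the follower's utilities by affine functions of $p$. A common positive affine rescaling puts the payoffs in $[0,1]$.

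**Hiding a response in a cap.** A *base game* has utilities $\varphi_1,\dots,\varphi_{n-1}$ with a unique maximizer at each point of $\Delta_m^{B+b}$, and a strictly dominated action $a_n$. A *cap* is the intersection of the region of some $a_j$ with a halfspace $\{g\ge0\}$. A run of the learner *hits* a cap if one of its samples or its output lies in it.

*Claim.* In a base game, the learner hits each cap that contains a $B$-bit strategy with probability at least $2/3$.

To prove this, add a small positive constant to $g$, so that it has no zero on $\Delta_m^{B+b}$ and selects the same grid points. Give $a_n$ the utility $\varphi_j+\eta g$, with $\eta>0$ small. On the grid, the response becomes $a_n$ inside the cap and is unchanged elsewhere. In the new game, $\mathrm{OPT}_B=1$. A run that misses the cap in the base game is identical in the new game and obtains $0$. The claim follows.

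**The term $nB$.** Let $k=n-2$ and $W=\lfloor2^B/k\rfloor$. For $i\in[k]$, independently draw a uniform integer $\theta_i$ from the block $((i-1)W,iW]$. Set $\varphi_1=0$ and
$$\varphi_{i+1}(p)-\varphi_i(p)=2^Bp_1-\theta_i+2^{-b-1}.$$
On the grid, the response has index $1+|\{i:\theta_i\le2^Bp_1\}|$. For each $i$, the grid points with $2^Bp_1=\theta_i$ are those of a cap, and they include a $B$-bit strategy. By the claim, the learner hits at least $2k/3$ of these caps in expectation.

Let $s=\lfloor B/2\rfloor$, and count the output as a sample. Fix the random bits and all thresholds except $\theta_i$. Only samples with $2^Bp_1$ in block $i$ have answers depending on $\theta_i$, and each has at most two possible answers. So the first $s$ such samples range over fewer than $2^s$ points. They hit cap $i$ with probability at most $2^s/W\le1/6$, if $C_m$ is large.

At most $(S+1)/s$ blocks receive more than $s$ samples. Hence $2k/3\le k/6+(S+1)/s$, which gives $S=\Omega(nB)$.

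**Many vertices.** Let $d=m-1$. For $y\in\mathbb R^d$ and $j\in[n-1]$, define
$$\chi_j(y)=\sum_{i=1}^dj^iy_i-j^m.$$
We use the evenness construction of Gale (1963). Let $J\subseteq[n-1]$ be a disjoint union of $\lfloor m/2\rfloor$ pairs of consecutive integers, together with $\{1\}$ if $m$ is odd. As $n>m$, the number of such sets is
$$\binom{n-1-\lceil m/2\rceil}{\lfloor m/2\rfloor}=\Omega(n^{\lfloor m/2\rfloor}).$$
Write $\prod_{j\in J}(t-j)=t^m-\sum_{i=1}^dv_i^Jt^i+c_J$. This polynomial vanishes on $J$ and is at least $1$ on $[n-1]\setminus J$. Therefore $\chi_j(v^J)=c_J$ for $j\in J$, and $\chi_j(v^J)\le c_J-1$ otherwise. The points $v^J$ are distinct integer vectors with entries of absolute value at most $n^m$.

Consider the regions of $\mathbb R^d$ defined by the utilities $\chi_j(2^{-B/2}y)$. For $J=\{j_0,\dots,j_d\}$, define
$$\sigma_l^J(y)=\gamma_J\,(\chi_{j_0}-\chi_{j_l})(2^{-B/2}y)\qquad(l\in[d]),$$
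where $\gamma_J>0$ is chosen so that the affine map $\sigma^J$ preserves volume. This is possible because the integer matrix $(j_0^i-j_l^i)_{l,i}$ has a nonzero Vandermonde determinant. By Cramer's rule, the inverse of the linear part of $\sigma^J$ has entries of size $n^{O(1)}$.

The box $Y_J=\{y:\sigma^J(y)\in[0,2^{B/4}]^d\}$ thus lies within distance $n^{O(1)}2^{B/4}$ of $2^{B/2}v^J$. The functions $\chi_j$ are $n^{O(1)}$-Lipschitz. If $C_m$ is large, it follows that:

- the boxes $Y_J$ are pairwise disjoint;
- they lie in $\{\|y\|_\infty\le2^{3B/4}\}$;
- each $Y_J$ lies in the region of its index $j_0$.

**Many caps at each vertex.** Let $\tau=1/(36d)$ and $\Gamma=8\cdot12^d\,d!\,2^{bd}$. For each $e\in\mathbb Z^d$ with $\sum_le_l=0$ and $\|e\|_\infty\le B/(4\log_2\Gamma)$, define
$$C_{J,e}=\Big\{y:\ \sigma^J(y)\ge0,\ \ \sum_{l=1}^d\frac{\sigma_l^J(y)}{\tau\Gamma^{e_l}}\le1\Big\}\subseteq Y_J.$$
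There are $\Omega(R^{d-1})$ choices of $e$. The region of $j_0$ lies in $\{\sigma^J\ge0\}$, so $C_{J,e}$ is a cap of that region. Its volume is $\omega=\tau^d/d!$.

If $\|e-e'\|_1=2s$, then $\sum_l\min(e_l,e_l')=-s$. So $C_{J,e}\cap C_{J,e'}$ lies in a box of volume $\tau^d\Gamma^{-s}$. Given $e$, there are at most $(2s+1)^d\le3^{ds}$ such vectors $e'$. The part of $C_{J,e}$ covered by other caps therefore has volume at most
$$\tau^d\sum_{s\ge1}(3^d/\Gamma)^s\le\frac{2\cdot3^d\tau^d}{\Gamma}=2^{-bd-2d-2}\,\omega.\tag{3}$$

**A random embedding.** Let $A$ be the $d\times d$ identity plus a matrix with independent entries uniform in $[-\frac1{2d},\frac1{2d}]$. Independently, let $\xi$ be uniform in $[0,1]^d$. Define
$$y(p)=A\big(2^B(p_i-1/m)_{i\le d}+\xi\big),\qquad\varphi_j(p)=\chi_j\big(2^{-B/2}y(p)\big).$$
Almost surely there are no ties on the grid, so this is a base game.

In the $\ell_\infty$-norm, $\|v\|/2\le\|Av\|\le3\|v\|/2$ for all $v$, and so $2^{-d}\le|\det A|\le2^d$. If $y(p)$ lies in one of our caps, then $|p_i-1/m|\le3\cdot2^{-B/4}\le1/m^2$ for all $i\le d$. The entire preimage of each cap is therefore inside $\Delta_m$.

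Fix a cap $C=C_{J,e}$. For a nonzero $v\in\mathbb Z^d$, the random vector $Av$ has density at most $(d/\|v\|)^d$. This density vanishes at $y$ unless $\frac23\|y\|\le\|v\|\le2\|y\|$, and at most $(6\|y\|)^d$ nonzero integer vectors satisfy this condition. The densities thus sum to at most $(9d)^d$ at every point.

Since $\operatorname{vol}(C-C)\le(2\tau)^d$, the probability that $C-C$ contains some such $Av$ is at most $(18d\tau)^d\le1/2$. When it contains none, $A^{-1}C$ maps injectively into $\mathbb R^d/\mathbb Z^d$. In that case, $C$ contains the image of a $B$-bit strategy with probability $\omega/|\det A|$ over $\xi$. Overall, this event has probability at least $2^{-d-1}\omega$.

Given $A$, a set of volume $\nu$ contains on average at most $2^{bd}\nu/|\det A|$ images of $(B+b)$-bit strategies. By (3), the probability that $C$ shares such an image with another cap is at most $2^{-d-2}\omega$.

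Call a cap *good* if its preimage contains a $B$-bit strategy and shares no point of $\Delta_m^{B+b}$ with the preimage of another cap. Each cap is good with probability at least $2^{-d-2}\omega=\Omega(1)$. So some base game has $\Omega(n^{\lfloor m/2\rfloor}R^{m-2})$ good caps.

A run hits at most $S+1$ good caps. By the claim, it hits at least two thirds of them in expectation. Together with $S=\Omega(nB)$, this proves the theorem. ∎

## C Additional Technical Lemmas

**Lemma C.1.** *Implications (1) and (2) hold.*

*Proof.* Suppose that $\alpha x-y$ lies in the cone of $C$, and let $v\in M_C(y)$. The cone then contains
$$\alpha x\pm v=(\alpha x-y)+(y\pm v),$$
as well as $\alpha x+(x-y)=(\alpha x-y)+x$ and $\alpha x-(x-y)=(\alpha-1)x+y$. Dividing by $\alpha$ gives points of the cone with coordinate sum $N$, which belong to $C$. This proves (1). For (2), note that $(\alpha+1)x-y=\alpha\big(x+(x-y)/\alpha\big)$. ∎

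**Lemma C.2.** *Let $A\subseteq A'$ be origin-symmetric convex bodies in $\mathbb R^r$ with $\operatorname{vol}A'\le\nu\operatorname{vol}A$. Then $A'\subseteq r\nu A$.*

*Proof.* Let $p\in A'$ have norm $t>0$ with respect to $A$. Choose linear coordinates in which $p_1=t$ and $|y_1|\le1$ for all $y\in A$. Let $s$ be the $(r-1)$-volume of $A\cap\{y_1=0\}$. By Brunn's theorem, this central section is the largest parallel section, so $\operatorname{vol}A\le2s$. Its convex hull with $\pm p$ lies in $A'$ and has volume at least $2ts/r$. Hence $t\le r\nu$. ∎

**Lemma C.3.** *Let $\lambda\ge m$, and let the polytope $P\subseteq\Sigma$ be a union of $T$ simplices of dimension $m-1$. Then $P\cap X$ can be partitioned into $O(T(1+\log_\lambda N)^{m-2})$ chains. Here a chain is a totally ordered set in which $y\le_P\lambda x$ whenever $y$ precedes or equals $x$.*

*Proof.* We first show that, for any real linear functional $\beta$, the quantity $\lfloor\log_\lambda|\beta(x)|\rfloor\in\mathbb Z\cup\{-\infty\}$ takes $O(1+\log_\lambda N)$ values on $X$. This step is what removes the dependence on the bit-complexity of the payoffs.

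Choose a basis $x^1,\dots,x^m\in X$ greedily, with $x^k$ minimizing $|\beta|$ among the points of $X$ outside the span of $x^1,\dots,x^{k-1}$. By Cramer's rule and Hadamard's inequality, each $x\in X$ equals $\sum_kc_kx^k$ with $|c_k|\le N^m$. If $k$ is the last index with $c_k\ne0$, then
$$|\beta(x^k)|\le|\beta(x)|\le mN^m|\beta(x^k)|.$$
So the nonzero values of $|\beta|$ lie in at most $m$ intervals of ratio $mN^m$, as required.

Now assign each point of $P\cap X$ to a simplex containing it. The barycentric coordinates of that simplex extend to linear functionals $\beta_1,\dots,\beta_m$. For each index $i$, fix an index $i'\ne i$. Group the points of the simplex by the index $i$ of a largest coordinate and by the $m-2$ values $\lfloor\log_\lambda\beta_k\rfloor$ with $k\notin\{i,i'\}$. This gives the stated number of groups.

Order each group by increasing $\beta_{i'}$, and let $y$ precede $x$. Then $\beta_i(y)\le1\le m\beta_i(x)$ and $\beta_{i'}(y)\le\beta_{i'}(x)$. For every other $k$, we have $\beta_k(y)\le\lambda\beta_k(x)$. So $\lambda x-y$ lies in the cone of the simplex, and hence in the cone of $P$. ∎

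## D On the Running Time

**Theorem D.1.** *Fix $m$, and let the leader's payoffs be rational. There is a deterministic $(B,b)$-learner that uses $O(n^{\lfloor m/2\rfloor}R^{m-2}+n^3B)$ samples and runs in time polynomial in $n$, $B$ and the encoding length of $u_\ell$.*

*Proof.* As in Maass and Turán (1994), we replace the vote by the ellipsoid method. For a matrix $U\in\mathbb R^{m\times n}$ with columns $U_j$, consider the system
$$\langle U_{f(x)}-U_k,x\rangle>0\qquad(x\in X,\ k\ne f(x)).$$
It is feasible by the proof of Lemma 4.1. By Cramer's rule, the system with "$\ge1$" in place of "$>0$" has a solution with entries of size $2^{O(nB)}$. The ball of radius $1/(4N)$ around that solution satisfies the strict system.

The ellipsoid method therefore makes $O(n^3B)$ cuts in total, in polynomial time (Grötschel et al., 1988). Before each round, we cut until the center $U$ satisfies the inequalities of all sampled points. We let $h(x)$ be the smallest index maximizing $\langle U_j,x\rangle$. Every failing round forces a cut, and Lemma 4.2 bounds the passing rounds. This gives the sample bound.

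In fixed dimension, the convex hull of the lattice points in a rational polytope can be computed in polynomial time (Hartmann, 1989). This yields the polytopes $H_j$ and $\operatorname{conv}(Z\cap H_j)$, and bases for all the spans and affine hulls of lattice points used in a round.

To compute $F_K$, start from $G=\operatorname{aff}(Z\cap H)$. Replace $G$ by $\operatorname{aff}(Z\cap H\cap(z+W))$, where $W$ is spanned by the integer $v\in\vec G$ with $Kv\in M_H(z)$. Each replacement preserves $F_K\subseteq G$. Within $m$ steps we reach a fixed point, which is $K$-wide and so equals $F_K$.

In `Test-Flat`, only indices $k=O(\log N)$ need to be tried. Indeed, $H$ is described by integer inequalities with $O(\log N)$-bit coefficients. An integer point $z\pm Kv$ outside $H$ violates one of them by at least $1$, so $y_k\pm Kv$ is also outside $H$ for all larger $k$.

The basis in `Test-Shape` can be chosen among the vertices of $M$. The rest of a round consists of $O(1)$ convex hull, centroid, linear programming and rounding computations in fixed dimension. Finally, an optimal $B$-bit strategy is found among the vertices of the polytopes $\operatorname{conv}(Z\cap H_j)$ at termination. ∎
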